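# Large initialization reverses PCA: the free regime of weight-tied linear autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large weight-tied linear autoencoders have five basic extreme learning regimes. The *free* regime, in which the initialization is large and the input dimension $p$, latent dimension $n$ and sample size $m$ are comparable, was left unsolved. We find its limiting dynamics in closed form at all bounded times beyond a vanishing initial layer. Gradient flow aligns the model with the $n$ directions of *smallest* empirical variance. For $n<p<m$, the limiting trajectory therefore converges to the worst rank-$n$ projection, although every finite system eventually reaches PCA. For $m<p$ the damage is permanent: up to $o(p)$, the model ends with $(\min(n,p)+m-p)_+$ principal components instead of $\min(n,m)$. The main tool is a dimension-free volume lemma for matrix gradient flows. It excludes stalling near saddles without using noise or a gap in the Hessian spectrum.

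## 1 Introduction

The loss of a linear autoencoder is minimized by PCA (Baldi and Hornik, 1989), and training is usually pictured as finding the principal directions, strongest first. For the weight-tied model, Golikov, Gusev and Yarotsky (2026), cited below as GGY, showed that the dynamics depend on the joint scaling of the dimensions and the initialization. They identified five basic regimes with the facets of a prism and solved four of them.

The remaining, free regime is the only one of the five in which $p,n,m$ are all comparable. The data covariance and the initial model both have nontrivial spectra and do not commute, so the reductions that solve the other facets are unavailable. This leaves a basic question: *What does the autoencoder learn when it starts from large weights?*

We show that it learns PCA in reverse. While the weights shrink, the flow sorts their directions, pairing the largest weights with the smallest data variances. Sorting is complete before the reconstruction target has any effect. From then on the modes decouple and can be solved explicitly.

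**Our contributions.**

1. We derive the limiting eigenspaces, eigenvalues and losses in the free regime, for every width ratio and every rate of growth of the initialization (Theorem 3.1).
2. We determine the final train loss, with training run to convergence before the dimension grows. The null space of the data permanently absorbs as many latent dimensions as it can hold (Theorem 3.2).
3. We prove a general, dimension-free bound on the volume of initial conditions that follow a given gradient-flow trajectory (Theorem 4.1).

## 2 Problem statement

The model is $x\mapsto Ax$, where $A=U^\top U$ and $U\in\mathbb R^{n\times p}$. For training data $X\in\mathbb R^{p\times m}$, let $S=XX^\top/m$. The train loss and the isotropic population loss are

$$\widehat L=\frac{\operatorname{Tr}[S(I-A)^2]}{2p},\qquad L=\frac{\operatorname{Tr}(I-A)^2}{2p}.$$

Gradient flow on $\widehat L$ with learning rate $\eta=p$ reads

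$$\dot U=U(2S-SA-AS).\tag{1}$$

The entries of $U(0)$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $S$. The free regime is

$$p\to\infty,\qquad p/n\to\psi\in(0,\infty),\qquad \rho:=n\sigma^2\to\infty,\tag{2}$$

with no condition on the speed of $\rho$.

Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $S$. We assume that, for constants $0<\lambda_-\le\lambda_+$ and a deterministic law $\nu$,

$$\mathbb P\big(\operatorname{spec}S\subset\{0\}\cup[\lambda_-,\lambda_+]\big)\to1,\qquad \frac1p\sum_i\delta_{\lambda_i}\Rightarrow\nu\quad\text{in probability}.\tag{3}$$

Standard Gaussian data with $p/m\to\phi\in(0,\infty)\setminus\{1\}$ satisfy (3), with $\nu$ the Marchenko–Pastur (MP) law. Write $\lambda(u)$, $0<u<1$, for the nondecreasing quantile function of $\nu$, and set

$$\nu_0=\nu(\{0\}),\qquad \xi=\min(1,1/\psi).$$

Let $\alpha_1\ge\dots\ge\alpha_p$ be the eigenvalues of $A(t)$. Let $P_k(t)$ project onto its top $k$ eigenvectors, taking right limits at ties. We measure alignment by

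$$e_k(t)=\operatorname{Tr}(SP_k(t))-\sum_{i\le k}\lambda_i\ge0.$$

Thus $e_k=0$ exactly when the $k$ strongest model directions span a $k$-dimensional subspace of least variance.

Throughout, $\|\cdot\|$ is the operator norm, $\|\cdot\|_q$ the Schatten norm, and $\{S,A\}=SA+AS$. Subscripts $\pm$ on an operator denote its positive and negative parts. A superscript $+$ denotes the pseudoinverse.

## 3 Limiting solution in the free regime (C, D)

### 3.1 The trajectory

**Theorem 3.1 (Free-regime limit).** *Assume (2) and (3). Fix $T<\infty$ and times $t_p\in(0,T]$ with $\rho t_p\to\infty$. The following limits hold in probability, uniformly over $t\in[t_p,T]$.*

1. *The model aligns with the minor components:* $p^{-1}\max_{k\le\min(n,p)}e_k(t)\to0$.
2. *At every continuity point $u\in(0,\xi)$ of $\lambda(\cdot)$,*
$$t^{-1}\Big[\alpha_{\lceil up\rceil}(t)^{-1}-\big(1-e^{-4\lambda(u)t}\big)\Big]\to0.$$
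3. *We have $t^2[\widehat L(t)-\widehat{\mathcal L}(t)]\to0$, where*
$$\boxed{\widehat{\mathcal L}(t)=\frac12\int_{\min(\nu_0,\xi)}^{\xi}\frac{\lambda(u)\,du}{(e^{4\lambda(u)t}-1)^2}+\frac12\int_\xi^1\lambda(u)\,du.}$$
*If $S$ is invertible with probability tending to one, then also $t^2[L(t)-\mathcal L(t)]\to0$, where*
$$\boxed{\mathcal L(t)=\frac12\int_0^{\xi}\frac{du}{(e^{4\lambda(u)t}-1)^2}+\frac{1-\xi}2.}$$

If $\nu_0>0$, part 2 shows that $L(t)$ diverges. GGY describe this regime on the faster clock $\eta=\sigma^{-2}$, whose time variable is $p\sigma^2t$. The theorem applies as soon as that variable diverges, however slowly.

### 3.2 The final state

**Theorem 3.2 (Trapping law).** *Assume (2) and (3). Almost surely the flow converges, and $A(\infty)$ acts on the range of $S$ as the projection onto $k_*$ leading eigenvectors of $S$, for some integer $k_*$. In probability,*

$$\frac{k_*}p\to(\xi-\nu_0)_+,\qquad \widehat L(\infty)\to\frac12\int_0^{1-(\xi-\nu_0)_+}\lambda(u)\,du.$$

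**Gaussian data.** Here $\nu_0=(1-1/\phi)_+$. The two theorems give the following picture, with all counts up to $o(p)$.

| Dimensions | Directions occupied at times of order one | Principal components at $t=\infty$ |
|---|---|---|
| $n<p<m$ | the $n$ weakest | $n$ |
| $0<p-m<n<p$ | $\ker S$ and the next $n+m-p$ weakest | $n+m-p$ |
| $n\le p-m$ | part of $\ker S$ | $0$ |
| $n\ge p$ | all | $\min(m,p)$ |

In the first row, the two orders of limits give opposite extremes. The value $\widehat{\mathcal L}(\infty)$ is the largest limiting loss of a rank-$n$ orthogonal projection, while $\lim_p\widehat L(\infty)$ is the smallest.

When $m<p$, width $n=m$ suffices for zero train loss, but the flow attains it asymptotically only when $n\ge p-o(p)$. In the third row it does no better than the zero map, however long it runs.

## 4 A dimension-free volume lemma (B)

To prove sorting we must show that the flow does not stall near a wrong invariant subspace of $S$. There are exponentially many of these, and the Hessian spectrum at them has no gap around zero. The next theorem handles this situation and is not specific to autoencoders.

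Let $\mathbb V=\mathbb R^{p\times n}$ carry the Frobenius inner product, and put $d=pn$. Let $F$ be a smooth gradient field on $\mathbb V$, and let $M=DF$, a symmetric operator on $\mathbb V$.

**Theorem 4.1 (Volume lemma).** *Given $K\ge1$, $h\in(0,1]$ and $\delta>0$, there are $\varepsilon,r_0\in(0,1/2)$ and $T_*<\infty$ with the following property. Let $p/K\le n\le Kp$, $T\in h\mathbb N$ and $T_*\le T\le p$. Call $0,h,\dots,T$ the sample times. Let $\mathcal X$ be a family of solutions of $\dot x=F(x)$ on $[0,T]$ whose initial points form a measurable set. Suppose that for all $x,y\in\mathcal X$:*

- **(H1)** *$\|y(s)-x(s)\|\le r_0$ at every sample time $s$.*
- **(H2)** *Along $x$ there is a continuous operator $\mathcal Q\succeq0$, independent of $y$, with $\mathcal Q\succ M$ and $\operatorname{Tr}\mathcal Q\le Kd$. If $\|y(s)-x(s)\|\le r\le r_0$ at a sample time $s<T$, then $\mathcal R=F(y)-F(x)-M(x)(y-x)$ satisfies*
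$$\langle\mathcal R,(\mathcal Q-M)^{-1}\mathcal R\rangle\le Kr^3p\quad\text{on }[s,s+h].$$
- **(H3)** *Along $x$ we have $M=\Lambda-\mathcal G+D$, with continuous symmetric terms such that $\|\Lambda\|\le K$, $\mathcal G\succeq0$ and $\Lambda\mathcal G=0$. Moreover, $\dot\Lambda=[\Omega,\Lambda]+\Upsilon$ with $\Omega$ antisymmetric, and*
$$\int_0^T\big(\|D\|_2^2+\|\Omega\|_2^2+\|\Upsilon\|_1\big)\,d\tau\le\varepsilon d.$$

*Then*

$$\int_{\mathcal X}\exp\Big(\int_0^T\operatorname{Tr}M_+\,d\tau\Big)\,dx(0)\le e^{\delta Td}\,p^{-d/2}.$$

Up to a factor $C^d$, the quantity $p^{-d/2}$ is the volume of the operator-norm unit ball. The theorem thus says that almost every unstable Hessian eigenvalue costs its full share of volume. Condition (H2) is automatic for matrix polynomials on bounded trajectories. Condition (H3) says that the Hessian has settled, up to a slow rotation.

**Proof sketch.** By (H3), the linearized flow expands volumes at nearly the largest rate its instantaneous spectrum permits. A determinant comparison then shows that the linearized equation, viewed as an operator on paths, has few small singular values. We use this to cover the trajectories at finer and finer scales, which bounds the number of folds of the flow map. The area formula converts expansion with few folds into small initial volume. ∎

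## 5 Discussion, limitations, and future work

**Shrinking selects a subspace.** The target has no effect while the weights are large, yet this stage decides what the model represents. Directions of low variance shrink most slowly and take over the latent space. Directions of zero variance never release it. Since $\rho$ may diverge arbitrarily slowly, both theorems of Section 3 also hold to any prescribed accuracy at large fixed $\rho$, that is, at the balanced center of the prism.

**Limitations and open problems.** We give no formula inside the initial layer $t=O(1/\rho)$, which corresponds to bounded time on the clock $\eta=\sigma^{-2}$. We do not describe the late passage from the plateau of Theorem 3.1 to the final state of Theorem 3.2. The proofs give no useful convergence rates, and (3) excludes Gaussian data with $\phi=1$. The number of trapped dimensions at moderate $\rho$ remains unknown.

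## A Related works

### A.1 Training dynamics of linear autoencoders

**Prior work.** Equation (1) is the learning rule of Xu (1993). For orthonormal initial weights it coincides with Oja's flow, which is explicitly solvable (Yan et al., 1994; Bah et al., 2022). Martin et al. (2026) use that solution to study small initialization in proportionally large untied networks. Yarotsky et al. (2026) solve target-free tensor factorization flows that contain no data covariance.

GGY is the closest work. They found the null-space local minima of the tied loss. For $n\ll p$, they showed through a two-variable ODE that large initialization moves the model toward the lower spectral edge and can trap it in the null space.

**Our contribution.** We treat $n\asymp p$, where the latent rows interact and that reduction fails. We identify the whole selected subspace, the loss curve and the number of trapped dimensions. Sorting by matrix flows goes back to Brockett (1991). Here it is proved in a time independent of the dimension.

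### A.2 Avoidance of saddles

**Prior work.** Random initialization avoids strict saddles almost surely (Lee et al., 2019), but escape may take exponential time (Du et al., 2017). Standard quantitative guarantees add noise (Jin et al., 2017). The volume lemma of Bowen and Ruelle (1975) concerns a fixed uniformly hyperbolic system.

**Our contribution.** Theorem 4.1 is an upper bound of Bowen–Ruelle type that is uniform in the dimension and allows neutral directions. Controlling small singular values through a determinant is an idea familiar from Craig and Simon (1983). The Riccati equations we use are those of Kalman filtering.

## B Proof of the volume lemma (Theorem 4.1)

Constants $C$ in this appendix depend only on $K$ and $h$. Fix a small $\theta\in(0,1/2)$, set $\varepsilon=\theta^2$ and $r_0=\theta^{16}$, and take $T$ large in terms of $\theta$.

Write $\ell=T/h$ and $\Gamma=\int_0^T\operatorname{Tr}M_+$. Let $J(\tau,s)$ be the propagator of $\dot z=Mz$ along $x$. Abbreviate $J=J(\tau,0)$, $J_j=J(jh,0)$ and $\mathcal A_j=J(jh,jh-h)$.

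**Proof plan.** We prove matching lower and upper determinant bounds, deduce that small singular values are rare, and then count folds.

### B.1 Two determinant bounds

**Lemma B.1.** $\log\det\sum_{j=0}^\ell J_j^\top J_j\ge2\Gamma-C\theta Td$.

*Proof.* Put $\mathcal W=1+|D|$, $Y_0=2\Lambda(0)_+$, and

$$\mathcal K=1+Y_0^{1/2}\Big(\int_0^\tau J^\top\mathcal WJ\Big)Y_0^{1/2},\qquad Y=JY_0^{1/2}\mathcal K^{-1}Y_0^{1/2}J^\top.$$

Then $\dot Y=\{M,Y\}-Y\mathcal WY$ and $\frac d{d\tau}\log\det\mathcal K=\operatorname{Tr}(\mathcal WY)\ge\operatorname{Tr}Y$. Since $M\preceq K\mathcal W$, the top eigenvalue of $Y$ cannot rise above $2K$.

Let $E=Y-2\Lambda$. Use $\{\Lambda,Y\}-Y^2=-\frac12\{E,Y\}$, $\Lambda\mathcal G=0$ and $\operatorname{Tr}(E[\Omega,E])=0$ to get

$$\tfrac12\tfrac d{d\tau}\|E\|_2^2=-\|Y^{1/2}E\|_2^2-2\operatorname{Tr}(Y^2\mathcal G)+\operatorname{Tr}E\big(\{D,Y\}-Y|D|Y-[\Omega,Y]\big)-2\operatorname{Tr}(E\Upsilon).$$

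The third term is at most $C\|Y^{1/2}E\|_2(\|D\|_2+\|\Omega\|_2)$. By (H3), $\|E\|_2^2$ therefore increases by at most $C\varepsilon d$. Also $\|\Lambda_-\|_2^2$ changes at rate at most $2K\|\Upsilon\|_1$, and $E(0)=2\Lambda(0)_-$. As $Y\succeq0$,

$$\|Y-2\Lambda_+\|_2^2\le\|E\|_2^2-4\|\Lambda_-\|_2^2\le C\theta^2d.$$

Since $(\Lambda-\mathcal G)_+=\Lambda_+$, we have

$$|\operatorname{Tr}M_+-\operatorname{Tr}\Lambda_+|\le\|D\|_1,\tag{4}$$

and $\int_0^T\|D\|_1\le\theta d\sqrt T$. Hence $\log\det\mathcal K(T)\ge2\Gamma-C\theta Td$.

To pass to sample times, let $\mathcal H(\tau)=\sum_jJ_j^\top J_j+\int_0^\tau J^\top|D|J$. Gronwall's inequality from the last sample time $s\le\tau$ gives

$$J^\top J\preceq C\Big(J(s,0)^\top J(s,0)+\int_s^\tau J^\top|D|J\Big).$$

Integrating yields $1+\int_0^TJ^\top\mathcal WJ\preceq C\mathcal H(T)$, so $\log\det\mathcal K(T)\le\log\det\mathcal H(T)+Cd$. The same display gives $J^\top J\preceq C\mathcal H$, so $\frac d{d\tau}\log\det\mathcal H\le C\|D\|_1$. These two facts give the claimed bound on $\det\mathcal H(0)$. ∎

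For $\mathbf z=(z_0,\dots,z_\ell)\in\mathbb V^{\ell+1}$, define $(\mathcal D\mathbf z)_j=z_j-\mathcal A_jz_{j-1}$ for $1\le j\le\ell$. Let $\mathcal N$ be block diagonal with blocks

$$\mathcal N_j=1+\int_{jh-h}^{jh}J(jh,\tau)\,\mathcal Q\,J(jh,\tau)^\top d\tau.$$

**Lemma B.2.** $\log\det(\theta^2\mathcal N+\mathcal D\mathcal D^\top)\le2\Gamma+C\theta Td$.

*Proof.* The matrix is block tridiagonal. Its successive Schur complements are $1+Y_j$, where

$$Y_0'=1,\qquad Y_j=\theta^2\mathcal N_j+\mathcal A_jY'_{j-1}\mathcal A_j^\top,\qquad Y_j'=Y_j(1+Y_j)^{-1}.$$

Thus $Y_j-\theta^2$ is obtained from $Y'_{j-1}$ by solving $\dot Y=\{M,Y\}+\theta^2\mathcal Q$ over one step. Along this equation,

$$\tfrac d{d\tau}\log\det(\theta+Y)\le2\operatorname{Tr}M_++K\theta d.$$

Adding $\theta^2$ at the end costs at most $\theta d$. Moreover, $(1+Y_j)(\theta+Y_j')\preceq(1+\theta)(\theta+Y_j)$. Therefore

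$$\log\det(1+Y_j)\le\log\frac{\det(\theta+Y'_{j-1})}{\det(\theta+Y'_j)}+2\int_{jh-h}^{jh}\operatorname{Tr}M_++C\theta d.$$

Sum over $j$. The first terms telescope to at most $d\log(2/\theta)$. ∎

### B.2 Counting folds

Give $\mathbb V^{\ell+1}$ the norm $\|\mathbf z\|_{\max}=\max_j\|z_j\|$. Diameters below refer to this norm.

The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) applies to any norm. It says that a Euclidean ball of radius $R$ can be covered by at most $\exp\big(C(R\,\mathbb E\|g\|/r)^2\big)$ norm balls of radius $r$, where $g$ is standard Gaussian. Here $\mathbb E\|g\|_{\max}\le C\sqrt p$, because $T\le p$. Hence

$$\text{a Euclidean ball of radius }R\text{ splits into at most }e^{CpR^2/r^2}\text{ sets of diameter}\le r.\tag{5}$$

**Step 1: small singular values.** Stack $J_0,\dots,J_\ell$ into a map $\mathbf J:\mathbb V\to\mathbb V^{\ell+1}$. Among the at most $(CT)^d$ projections $\pi$ onto $d$ coordinates, choose one maximizing $|\det\pi\mathbf J|$. By Cauchy–Binet and Lemma B.1,

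$$|\det\pi\mathbf J|\ge e^{\Gamma-C\theta Td}.\tag{6}$$

The square operator $\widetilde{\mathcal D}\mathbf z=(\pi\mathbf z,\mathcal N^{-1/2}\mathcal D\mathbf z)$ has squared determinant $(\det\pi\mathbf J)^2/\det\mathcal N$. Fischer's inequality gives

$$\det(\theta^2+\widetilde{\mathcal D}\widetilde{\mathcal D}^\top)\le2^d\det(\theta^2\mathcal N+\mathcal D\mathcal D^\top)/\det\mathcal N.$$

By (6) and Lemma B.2, the singular values $\varsigma$ of $\widetilde{\mathcal D}$ satisfy $\sum\log(1+\theta^2/\varsigma^2)\le C\theta Td$.

Define $r_{i+1}=r_i^{9/8}$, and let $d_i$ count the singular values $\varsigma\le r_i^{1/8}$. For each such value,

$$\log(1+\theta^2/\varsigma^2)\ge\tfrac18\log(1/r_i)\ge\tfrac1{72}\sum_{i'\le i}\log(1/r_{i'}).$$

Consequently

$$\sum_i d_i\log(1/r_i)\le C\theta Td.\tag{7}$$

In particular $d_i=0$ for $i>C\log(Td)$, so there are at most $e^{C\log^2(Td)}$ possible sequences $(d_i)$. Partition $\mathcal X$ according to $\pi$ and $(d_i)$. This gives at most $e^{\theta Td}$ measurable classes.

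**Step 2: fibers.** Identify a trajectory with its sequence $\mathbf x$ of samples. Fix a class and a value of $\pi\mathbf x$. We show that the resulting fiber has at most $e^{C\theta Td}$ elements.

Take a subset of the fiber of diameter at most $r=r_i$, and fix $\mathbf x$ in it. For any other element $\mathbf y$, put $\mathbf z=\mathbf y-\mathbf x$. Duhamel's formula gives $(\mathcal D\mathbf z)_j=\int J(jh,\tau)\mathcal R\,d\tau$, with the integral over the $j$th step. Over that step,

$$-\int J(jh,\tau)MJ(jh,\tau)^\top d\tau=\tfrac12(1-\mathcal A_j\mathcal A_j^\top)\preceq1.$$

Thus $\int J(jh,\tau)(\mathcal Q-M)J(jh,\tau)^\top d\tau\preceq\mathcal N_j$. Cauchy–Schwarz, (H2) and $\pi\mathbf z=0$ now give $\|\widetilde{\mathcal D}\mathbf z\|_2^2\le KTr^3p$.

Write $\mathbf z=\mathbf z'+\mathbf z''$, where $\mathbf z'$ is the component along the $d_i$ smallest right singular directions. Then $\|\mathbf z''\|_2^2\le KTr^{11/4}p$. By (5), our subset splits into at most $e^{C\sqrt r\,Td}$ parts on which $\mathbf z''$ has diameter at most $r^{9/8}/2$.

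On each part, $\mathbf z'$ has diameter at most $2r$ and lies in a space of dimension $d_i$. The usual volume bound splits the part into at most $(Cr^{-1/8})^{d_i}$ pieces on which $\mathbf z'$ has diameter at most $r^{9/8}/2$. Every piece then has diameter at most $r_{i+1}$.

Start from (H1) and iterate. By (7), the number of pieces at every stage is at most

$$\exp\Big(C\sum_i\big[\sqrt{r_i}\,Td+d_i\log(1/r_i)\big]\Big)\le e^{C\theta Td}.$$

Their diameters tend to zero, so the same bound holds for the size of the fiber.

**Step 3: volume.** On a class, the map $x(0)\mapsto\pi\mathbf x$ has Jacobian $|\det\pi\mathbf J|$. By (H1), its image lies in a Euclidean ball of radius $\sqrt{(\ell+1)p}$ in $\mathbb R^d$. This ball has volume at most $(CT/p)^{d/2}$. The area formula, (6) and Step 2 bound the integral of $e^\Gamma$ over the class by $e^{C\theta Td}p^{-d/2}$. Sum over the classes and choose $\theta$ with $C\theta\le\delta$. ∎

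## C Sorting in the target-free flow

From now on we condition on $S$ and treat it as a deterministic sequence satisfying (3). Put $k_0=\dim\ker S$, so that $k_0/p\to\nu_0$. Constants do not depend on $p$.

We use the MP law and the standard Gaussian singular-value bounds. With probability tending to one, the singular values of a standard Gaussian $n_1\times n_2$ matrix with $n_1\ge n_2$ lie within $\sqrt{n_2}+o(\sqrt{n_1})$ of $\sqrt{n_1}$. We work on such events throughout.

### C.1 Exact identities

For $\chi\in\{0,1\}$, consider

$$\dot A=2\chi\{S,A\}-\{A,\{A,S\}\}.$$

The case $\chi=1$ is the Gram equation of (1), derived in GGY. The case $\chi=0$ is the *target-free flow*. In an eigenbasis of $A$, we have $\dot A_{ij}=(\alpha_i+\alpha_j)(2\chi-\alpha_i-\alpha_j)S_{ij}$. Hence

$$\dot\alpha_i=4S_{ii}\alpha_i(\chi-\alpha_i),\tag{8}$$

$$\tfrac d{dt}\operatorname{Tr}(Sg(A))=\sum_{i,j}S_{ij}^2\,g[\alpha_i,\alpha_j]\,(\alpha_i+\alpha_j)(2\chi-\alpha_i-\alpha_j).\tag{9}$$

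Here $g$ is $C^1$ near the spectrum and $g[\cdot,\cdot]$ is its divided difference.

By (8), solutions are bounded and preserve rank. The eigenvalues form analytic branches. The nonzero branches are almost surely distinct at $t=0$, so they meet only at isolated times.

**Lemma C.1.** *(a) If $\alpha_k(0)>\chi$, then $e_k(t)\le e^{4\chi\lambda_+(t-s)}e_k(s)$ for $t\ge s$.*

*(b) If $g\ge0$ is convex, $C^1$, and zero on $[0,4\chi]$, then*
$$\tfrac d{dt}\operatorname{Tr}(Sg(A))\le-\tfrac12\lambda_-\operatorname{Tr}(SAg(A)).$$

*Proof.* (a) Between crossings,

$$\dot e_k=2\sum_{i\le k<j}S_{ij}^2\frac{(\alpha_i+\alpha_j)(2\chi-\alpha_i-\alpha_j)}{\alpha_i-\alpha_j}\le4\chi\|P_k^\perp SP_k\|_2^2.$$

Indeed, a positive term requires $\alpha_i+\alpha_j<2\chi$, and $2\chi-\alpha_i-\alpha_j\le\alpha_i-\alpha_j$.

With $\widetilde S=S-\lambda_k$, we have $e_k=\operatorname{Tr}(\widetilde S_+P_k)+\operatorname{Tr}(\widetilde S_-P_k^\perp)$. Cauchy–Schwarz then gives

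$$\|P_k^\perp SP_k\|_2\le\|\widetilde S_+P_k\|_2+\|P_k^\perp\widetilde S_-\|_2\le\sqrt{\lambda_+e_k}.$$

At a crossing, (8) shows that the overtaking branch has the smaller $S_{ii}$. So $e_k$ can only jump down.

(b) For $\alpha_i\ge\alpha_j$, convexity gives $g[\alpha_i,\alpha_j]\ge g(\alpha_i)/\alpha_i$, and the term in (9) vanishes unless $\alpha_i>4\chi$. Since $\alpha g(\alpha)$ is nondecreasing, each term of (9), in either order of the indices, is at most $-\frac12S_{ij}^2\alpha_ig(\alpha_i)$. Sum and use $S^2\succeq\lambda_-S$. ∎

The rest of this appendix proves the following statement.

**Proposition C.2 (Dimension-free sorting).** *Start the target-free flow at $ZZ^\top/n$, where $Z\in\mathbb R^{p\times n}$ is standard Gaussian. For every $\gamma>0$ there is $s<\infty$, independent of $p$, such that with probability tending to one*

$$e_k(t)\le\gamma p\qquad\text{for all }t\ge s\text{ and }k\le\min(n,p).$$

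**Proof plan.** By Lemma C.1(a), it suffices to find one bounded time at which all $e_k\le C\gamma p$. A Lyapunov function in logarithmic time settles the cases $\xi=1$ and $\xi\le\nu_0$. For $\nu_0<\xi<1$, we verify the hypotheses of Theorem 4.1 and show that an unsorted state has extensively many extra unstable directions.

### C.2 Logarithmic time

Set $\tau=\log(1+t)$ and $a=e^\tau A$. Then $a=ww^\top$, where

$$\dot w=F(w):=\tfrac12w-\{S,ww^\top\}w,\qquad w(0)=Z/\sqrt n.$$

This is a gradient flow. The nonzero eigenvalues of $a$ satisfy $\frac d{d\tau}a_i^{-1}=4S_{ii}-a_i^{-1}$, so

$$a_i^{-1}\le4\lambda_++e^{-\tau}a_i(0)^{-1}.\tag{10}$$

Let $P$ project onto the range of $a$, and put $\Delta=\|4SP-a^+\|_2^2$. If $\xi<1$, then (10) gives $\|a^+\|\le C$ at all times.

**Lemma C.3.** *For $B\ge8\lambda_+$, let $b=\min(a^{-1},B)$, equal to $B$ on $\ker a$, and let $P^B=\mathbf 1\{a>1/B\}$. Then*

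$$\int_0^\infty\|P^B(4S-b)P^B\|_2^2\,d\tau\le C_Bp.$$

*If $\xi<1$, then also $\int_0^\infty\Delta\,d\tau\le Cp$.*

*Proof.* The function $\mathcal E=\operatorname{Tr}b^2-8\operatorname{Tr}(Sb)$ is bounded by $C_Bp$ in absolute value. Eigenvalues cross $1/B$ transversally, so we may differentiate it almost everywhere.

In logarithmic time, (9) acquires the extra term $\operatorname{Tr}(Sag'(a))$. Apply it to the nondecreasing function $g(a)=-b$. Pairs with $a_i,a_j>1/B$ have $g[a_i,a_j](a_i+a_j)^2\ge4$. Discarding all other pairs gives

$$\dot{\mathcal E}\le\sum_{a_i>1/B}(16S_{ii}b_i-2b_i^2)-32\|P^BSP^B\|_2^2=-2\|P^B(4S-b)P^B\|_2^2.$$

If $\xi<1$, choose $B\ge2\sup_\tau\|a^+\|$. Pairs with $a_j=0<a_i$ then have weight $Ba_i-1\ge1$. Keeping them adds $-16\|P^\perp SP\|_2^2$, so $\dot{\mathcal E}\le-\Delta$. ∎

**Lemma C.4.** *The eigenvalues of the compression of $S$ to $\ker a(\tau)$ are nondecreasing in $\tau$.*

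*Proof.* Solve $\dot y=aSy$ with $y(0)\in\ker a(0)$. Then $\frac d{d\tau}w^\top y=(\frac12-w^\top Sw)w^\top y$, so $y$ stays in $\ker a$. Its length is therefore constant, while $\frac d{d\tau}y^\top Sy=2y^\top SaSy\ge0$. ∎

**The case $\xi=1$.** Take $B=8\lambda_+$. By the MP law and (10), the rank of $P^B$ is at least $(1-\gamma^2)p$ after a bounded time. Lemma C.3 then gives a bounded time at which $\|4S-b\|_1\le C\gamma p$. Since $P_k$ minimizes $\operatorname{Tr}(bP')$ over rank-$k$ projections $P'$, we obtain $e_k\le\frac12\|4S-b\|_1\le C\gamma p$.

For $\xi<1$, the same comparison on the range of $a$, together with Cauchy interlacing, gives

$$e_k\le e_n+\tfrac12\sqrt{p\Delta}\qquad(k\le n).\tag{11}$$

**The case $\xi<1$, $\xi\le\nu_0$.** For $\gamma<\xi$, fix a subspace $E\subset\ker S$ of dimension $\lfloor(\xi-\gamma)p\rfloor$. The map $w(0)^\top$ is bounded, and it is bounded below on $E$. Hence

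$$y^\top Sy\ge c_\gamma\|y\|^2\quad\text{on}\quad\ker a(0)\cap(E\oplus\operatorname{ran}S),\tag{12}$$

where we may take $0<c_\gamma\le\gamma$. This intersection has dimension at least $p-k_0-2\gamma p$. By Lemma C.4, $P^\perp SP^\perp$ always has at least that many eigenvalues $\ge c_\gamma$.

Choose a bounded time with $\Delta\le c_\gamma^2\gamma p$. By Hoffman–Wielandt, $PSP+P^\perp SP^\perp$ has at most $p-k_0+\gamma p$ eigenvalues $\ge c_\gamma$. So $PSP$ has at most $3\gamma p$ of them, and $e_k\le\operatorname{Tr}(SP)\le C\gamma p$.

### C.3 A priori bounds

Assume from here on that $\nu_0<\xi<1$. Put $P_>=\mathbf 1\{a>1/\lambda_-\}$ and $P_<=P-P_>$.

**Lemma C.5.** *With $c=\lambda_-/4$,*

$$\sup_\tau\operatorname{Tr}(Se^{ca})+\int_0^\infty\operatorname{Tr}(Se^{ca}P_>)\,d\tau\le Cp.$$

*Proof.* If $0<\beta<\lambda_-$, then $(4S-\beta)^2\succeq9\lambda_-S$. Applying this to the eigenvectors in $P_>$ gives $\operatorname{Tr}(SP_>)\le C\min(p,\Delta)$.

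Take $g(a)=e^x-1-x$ with $x=c(a-1/\lambda_-)_+$, so that $g'=c(g+x)$. By Lemma C.1(b),

$$\tfrac d{d\tau}\operatorname{Tr}(Sg(a))\le c\operatorname{Tr}\big(Sa(x-g(a))\big)\le C\operatorname{Tr}(SP_>)-\operatorname{Tr}(Se^{ca}P_>).$$

Both bounds follow from $g(a)\preceq e^{ca}P_>$ and Lemma C.3. ∎

We convert these trace bounds into norm bounds with the Araki–Lieb–Thirring inequality (Araki, 1990). For $g\ge0$ and $q\ge2$, it gives

$$\|S^{1/2}g(a)\|_q^q\le\operatorname{Tr}(S^{q/2}g(a)^q)\le C_q\operatorname{Tr}(Sg(a)^q).\tag{13}$$

Write $R=R(w)=\{S,a\}$ and $\mathcal Bz=S^{1/2}(zw^\top+wz^\top)$. Then

$$Mz=\tfrac12z-Rz-\mathcal B^*\mathcal Bz.\tag{14}$$

**Lemma C.6.** *Condition (H2) holds for all our trajectories and all $r\le1/2$, with fixed constants $h$ and $K$.*

*Proof.* Take $\mathcal Qz=(\frac32+|R|)z$. Then $\mathcal Q-M\succeq1+\mathcal B^*\mathcal B$, and $\operatorname{Tr}\mathcal Q\le Cd$ by Lemma C.5. For a second trajectory $w'=w+z$, with $R'=R(w')$, direct expansion gives

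$$\mathcal R=-\mathcal B^*(S^{1/2}zz^\top)-(R'-R)z.$$

By Hölder's inequality, it suffices to prove $\|z\|_4+\|R'-R\|_4\le Cr^{3/4}p^{1/4}$ on $[s,s+h]$.

For $B\ge1$, let $\widetilde w$ be $w$ with its singular values capped at $\sqrt B$, and put $\widetilde a=\min(a,B)$. Then $R-R(\widetilde w)=\{S,a-\widetilde a\}$ and

$$Rw-R(\widetilde w)\widetilde w=S(aw-\widetilde a\widetilde w)+(a-\widetilde a)Sw+\widetilde aS(w-\widetilde w).$$

By (13), Hölder and Lemma C.5, both differences have $\|\cdot\|_4$-norm at most $Ce^{-c'B}p^{1/4}$, for a small $c'>0$.

Lipschitz functions of symmetric matrices are Lipschitz in $\|\cdot\|_4$, with a dimension-free constant (Potapov and Sukochev, 2011). Applied to symmetric dilations, this gives $\|\widetilde w'-\widetilde w\|_4\le C\|z\|_4$. It follows that

$$\|\dot z\|_4+\|R'-R\|_4\le CB\|z\|_4+Ce^{-c'B}p^{1/4}.$$

Choose $B=\log(1/r)/c'$. For a small fixed $h$, Gronwall's inequality gives $\|z\|_4\le Cr^{7/8}p^{1/4}$ on $[s,s+h]$. The last display then bounds $R'-R$ as required. ∎

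Call a time-dependent matrix $Y$ *negligible* if $\int_0^\infty\|Y\|_q^q\,d\tau\le C_qp$ for every $q\ge2$. Call it *tame* if it is the sum of a negligible matrix and a uniformly bounded one. Write $Y\equiv Y'$ when $Y-Y'$ is negligible.

For bounded matrices it suffices to check $q=2$. By Hölder, products of tame matrices are tame, and they are negligible if one factor is.

Choose coordinates with $S=0\oplus S_1$ and $S_1\succeq\lambda_-$. Split the rows accordingly as $w=(w_0;w_1)$, and let $Q$ project onto $\ker S$. If $k_0=0$, the blocks with index $0$ are empty.

**Lemma C.7.** *The matrix $w_1$ is tame, and*

$$4Sa\equiv P_<,\qquad \Xi:=w_1w_0^\top\equiv0,\qquad \dot w\equiv\tfrac12Qw.\tag{15}$$

*The matrix $w_0$ has full row rank, and $w_0^+$ is bounded. Both $w_0^+$ and its time derivative are negligible.*

*Proof.* By (13) and Lemma C.5, $S^{1/2}a^jP_>\equiv0$ for every real $j\ge0$. Hence $w_1$ and $S^{1/2}a$ are tame.

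Lemma C.3 says that $4SP\equiv a^+$. Multiplying by the bounded matrix $aP_<$ gives $4Sa\equiv P_<$, and by transposition $4aS\equiv P_<$. Thus $QP_<\equiv0$ and $SaQ\equiv aSQ=0$, so $\Xi\equiv0$. Both $Saw$ and $aSw$ are $\equiv\frac14P_<w$. Therefore $F(w)\equiv\frac12P_>w\equiv\frac12Qw$.

Since $\nu_0<\xi$, estimate (12) holds with $E=\ker S$ and a fixed constant $c$. By Lemma C.4, $y^\top Sy\ge c\|y\|^2$ on $\ker a(\tau)$ for every $\tau$. For $x\in\ker S$ this gives

$$c\|P^\perp x\|^2\le(P^\perp x)^\top SP^\perp x=(Px)^\top SPx\le\lambda_+\|Px\|^2.$$

Together with $\|a^+\|\le C$, it shows that $\omega=(w_0w_0^\top)^{-1}$ exists and is bounded.

With $H=w_1^\top S_1w_1$, we have

$$\dot w_0=w_0(\tfrac12-H),\qquad \dot\omega=-\omega+2\omega\Xi^\top S_1\Xi\omega.$$

Integrating the trace gives $\int_0^\infty\operatorname{Tr}\omega\le Cp$, so $w_0^+=w_0^\top\omega\equiv0$. Its derivative equals $-(\frac12+H)w_0^++2w_0^+\Xi^\top S_1\Xi\omega$, which is also negligible. ∎

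### C.4 The Hessian settles

**Lemma C.8.** *There is a decomposition as in (H3) on $[0,\infty)$, with $\|\Lambda\|\le C$ and with the integral over $[0,\infty)$ at most $Cd$. If $e_n\ge\gamma p$ on an interval of length $T\ge T(\gamma)$, then on that interval*

$$\int\operatorname{Tr}M_+\,d\tau\ge\tfrac12k_0nT+c\gamma^3Td.\tag{16}$$

*Proof.* **Step 1: moving frames.** Let $\Pi=w_0^+w_0$. Then $w_1\Pi=\Xi(w_0^+)^\top\equiv0$, and therefore

$$\dot\Pi=-\Pi H\Pi^\perp-\Pi^\perp H\Pi\equiv0.$$

Transport orthonormal bases $N$ of $\ker\Pi$ and $N_\perp$ of $\operatorname{ran}\Pi$ by $\dot N=-\dot\Pi N$ and $\dot N_\perp=\dot\Pi N_\perp$.

Put $v=w_1N$, so that $wN=(0;v)$. Then $v$ is tame, $\dot v\equiv0$, $w_1\equiv vN^\top$, and $G=v^\top v\succeq c$. Multiplying $4Sa\equiv P_<$ by $wN$ gives $4S_1vv^\top v\equiv v$. In terms of the polar decomposition $v=OG^{1/2}$, this yields

$$4S_1O\equiv OG^{-1}.\tag{17}$$

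Since $G\succeq c$, we have $\|\dot O\|_2\le C\|\dot v\|_2$. Multiply $N$ and $O$ on the right by a common orthogonal matrix so that $O^\top\dot O=0$. Complete $O$ to an orthonormal basis $[O,O_\perp]$ with $\dot O_\perp=-O\dot O^\top O_\perp$. The derivatives of all four frames satisfy $\int\|\cdot\|_2^2\le Cp$.

Let $S^\parallel=O^\top S_1O$ and $S^\perp=O_\perp^\top S_1O_\perp$. By (17), $O_\perp^\top S_1O\equiv0$ and $G^{-1}\equiv4S^\parallel$. The first relation gives

$$\int\big(\|\dot S^\parallel\|_1+\|\dot S^\perp\|_1\big)\le4\int\|\dot O\|_2\,\|O_\perp^\top S_1O\|_2\le Cp.\tag{18}$$

The second gives $G^{-1/2}\equiv(4S^\parallel)^{1/2}$, because $S^\parallel\succeq\lambda_-$. As $G^{1/2}=O^\top v$ is tame, $G^{1/2}\equiv(4S^\parallel)^{-1/2}$. Thus

$$w_1\equiv\bar w:=O(4S^\parallel)^{-1/2}N^\top,\qquad S_1\equiv\bar S:=OS^\parallel O^\top+O_\perp S^\perp O_\perp^\top.\tag{19}$$

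**Step 2: the bounded part.** Call an operator on $\mathbb V$ *small* if $\int_0^\infty\|\cdot\|_2^2\le Cd$. The maps $z\mapsto YzY'$ and $z\mapsto Yz^\top Y'$ have $\|\cdot\|_2$-norm $\|Y\|_2\|Y'\|_2$. They are therefore small if one factor is negligible and the other is tame.

By (14), (15) and (19), $M$ equals $\bar M-\mathcal B_0^*\mathcal B_0$ plus a small operator, where

$$\mathcal B_0z=S_1^{1/2}(z_1w_0^\top+w_1z_0^\top),$$

$$\langle z,\bar Mz\rangle=\tfrac12\|z\|_2^2-\tfrac12\|O^\top z_1\|_2^2-\|\bar S^{1/2}(z_1\bar w^\top+\bar wz_1^\top)\|_2^2.$$

The operator $\bar M$ is bounded and satisfies $\bar M\preceq\frac12$. It preserves the four orthogonal subspaces

$$\mathbb V_0=\{(z_0;0)\},\quad \mathbb V_1=\{(0;O_\perp\zeta N^\top)\},\quad \mathbb V_2=\{(0;O\zeta N^\top)\},\quad \mathbb V_3=\{(0;\zeta N_\perp^\top)\}.$$

It equals $\frac12$ on $\mathbb V_0$, and its block $M_2$ on $\mathbb V_2$ is nonpositive. On $\mathbb V_1$ it acts by

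$$\Lambda_1\zeta=\tfrac14\big(\zeta-S^\perp\zeta(S^\parallel)^{-1}\big).$$

**Step 3: the unbounded part.** Define $\mathcal T:\mathbb V_0\to\mathbb V_3$ by $\mathcal Tz_0=w_1z_0^\top(w_0^+)^\top$. Both $\mathcal T$ and $\dot{\mathcal T}$ are small by Lemma C.7, and

$$\mathcal B_0z=S_1^{1/2}(z_1\Pi+\mathcal Tz_0)w_0^\top.$$

Let $\mathcal P_0$ project onto the graph $\{(z_0;-\mathcal Tz_0)\}$, and let $\mathcal P_3$ project onto its orthogonal complement in $\mathbb V_0\oplus\mathbb V_3$. They differ from the projections onto $\mathbb V_0$ and $\mathbb V_3$ by small operators. Also $\|\dot{\mathcal P}_0\|_2\le2\|\dot{\mathcal T}\|_2$ and $\mathcal B_0=\mathcal B_0\mathcal P_3$.

For $z=(\mathcal T^*y;y)\in\operatorname{ran}\mathcal P_3$, put $y'=(1+\mathcal T\mathcal T^*)y$. Then

$$\|y'\|_2\ge\|z\|_2,\qquad \|\mathcal B_0z\|_2^2\ge\lambda_-\|y'w_0^\top\|_2^2.$$

All but $\operatorname{Tr}\omega/\lambda_-$ eigenvalues of $w_0w_0^\top$ are at least $1/\lambda_-$. Hence $M_3=\mathcal P_3\bar M\mathcal P_3-\mathcal B_0^*\mathcal B_0$ has at most $Cp\operatorname{Tr}\omega$ positive eigenvalues, each at most $\frac12$. So $(M_3)_+$ is small. Set

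$$\Lambda=\tfrac12\mathcal P_0+\Lambda_1,\qquad \mathcal G=-M_2+(M_3)_-.$$

Then $\Lambda\mathcal G=0$, and $D=M-\Lambda+\mathcal G$ is small.

The frames of Step 1 define a rotation of $\mathbb V$ with a small generator $\Omega_1$. In the rotating coordinates the spaces $\mathbb V_i$ are fixed. There the derivative $\Upsilon$ of $\Lambda_1$ satisfies $\int\|\Upsilon\|_1\le Cd$ by (18). The derivative of $\mathcal P_0$ in these coordinates is $[\Omega_2,\mathcal P_0]$, where $\Omega_2=[\dot{\mathcal P}_0,\mathcal P_0]$ is small and supported on $\mathbb V_0\oplus\mathbb V_3$. In particular $\Omega_2$ commutes with $\Lambda_1$. Taking $\Omega=\Omega_1+\Omega_2$ proves the first assertion.

**Step 4: unstable directions.** Let $\beta_1\ge\beta_2\ge\dots$ be the eigenvalues of $S^\parallel$, and $\mu_1\le\mu_2\le\dots$ those of $S^\perp$. Then

$$\operatorname{Tr}\Lambda_+=\tfrac12k_0n+\tfrac14\sum_{i,j}(1-\mu_j/\beta_i)_+.$$

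The excess of $\operatorname{Tr}S^\parallel$ over the sum of the $n-k_0$ smallest eigenvalues of $\bar S$ equals $\sum_i(\beta_i-\mu_i)_+$. By (15) and (19),

$$SP\equiv4S^2a\equiv0\oplus OS^\parallel O^\top,\qquad S_1\equiv\bar S.$$

This excess therefore differs from $e_n$ by at most $\gamma p/2$, except on a set of times of measure at most $C/\gamma^2$.

At the remaining times in the interval, $\beta_i-\mu_i\ge\gamma/4$ for all $i\le\gamma p/(4\lambda_+)$. All pairs $(i,j)$ of such indices contribute, so $\operatorname{Tr}\Lambda_+\ge\frac12k_0n+c\gamma^3d$. Now (4) and $\int\|D\|_1\le Cd\sqrt T$ give (16), with a smaller $c$. ∎

### C.5 Completion of the proof

**Lemma C.9.** *Fix $r_0>0$ and an interval $[\tau_-,\tau_+]$ of length $T\in h\mathbb N$, with $1\le T\le p$. Our trajectories can be split into at most*

$$\exp\big(\tfrac12k_0n\tau_++C_{r_0}T^{3/4}d\big)$$

*measurable sets, each satisfying (H1) on this interval.*

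*Proof.* By (15), $\int\|\dot w_1\|_2^2\le Cp$, and Lemma C.5 gives $\|w_1\|_2^2\le Cp$. Keep every $\lceil T^{1/4}\rceil$th sample of $w_1$. The kept samples have total squared norm at most $CT^{3/4}p$. The differences between all samples and the preceding kept ones have total squared norm at most $CT^{1/2}p$. Apply (5) to both sequences.

For $w_0$, (15) gives

$$w_0(\tau)=e^{(\tau-\tau_+)/2}w_0(\tau_+)-\int_\tau^{\tau_+}e^{(\tau-s)/2}Y(s)\,ds,\qquad Y\equiv0.$$

The samples of the integral have total squared norm at most $Cp$, so (5) applies again. Finally, $w_0(\tau_+)$ has operator norm at most $Ce^{\tau_+/2}$ by (8). It lies in a space of dimension $k_0n$, so covering it takes at most $(C_{r_0}e^{\tau_+/2})^{k_0n}$ sets. ∎

*Proof of Proposition C.2 for $\nu_0<\xi<1$.* Set $\delta=c\gamma^3/2$, with $c$ from (16). Take $\varepsilon,r_0$ from Theorem 4.1, using the constants $K,h$ of Lemmas C.6 and C.8.

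Choose $j_*$ so that $j_*\varepsilon$ exceeds the constant of Lemma C.8. Choose multiples $0=\tau_0<\dots<\tau_{j_*}$ of $h$, each sufficiently large in terms of its predecessor and $\gamma$. None of these choices depends on $p$.

Suppose $e_n(\tau_{j_*})\ge\gamma p$. By monotonicity, $e_n\ge\gamma p$ at all earlier times. By Lemma C.8, (H3) holds on at least one interval $[\tau_j,\tau_{j+1}]$. We bound the probability that this happens for a given $j$, writing $T=\tau_{j+1}-\tau_j$.

The density of $w(0)$ is at most $(Cp)^{d/2}$. Along our trajectories $|\operatorname{Tr}M|\le Ce^\tau d$. By Liouville's formula, the density they contribute to $w(\tau_j)$ is at most $(Cp)^{d/2}\exp(Ce^{\tau_j}d)$.

Within each set of Lemma C.9, Theorem 4.1 and (16) bound the volume of the relevant points $w(\tau_j)$ by

$$p^{-d/2}\exp\big(-\tfrac12k_0nT-\delta Td\big).$$

Multiply the density, the number of sets and this volume. The terms $\frac12k_0nT$ cancel, and the probability is at most

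$$\exp\big(Ce^{\tau_j}d+C_{r_0}T^{3/4}d-\delta Td\big)\le e^{-d}.$$

Hence $e_n\le\gamma p$ from time $\tau_{j_*}$ onward, with probability tending to one. Lemma C.3 provides a later bounded time with $\Delta\le\gamma^2p$, and (11) completes the proof. ∎

## D Solution of the free regime (Section 3)

We return to the flow (1). Let $\bar n$ be the number of eigenvalues of $A(0)$ above $1$. By (8), this number is constant in time. By the MP law, $\bar n/p\to\xi$.

### D.1 Proof of Theorem 3.1

**Step 1: alignment.** Let $A^0$ be the target-free flow started at $A(0)/\rho$, with eigenvalues $\alpha_i^0$. For $k\le\bar n$, define

$$\Theta_k=-\tfrac14\sum_{i\le k}\log(1-1/\alpha_i),\qquad \Theta_k^0=\tfrac14\sum_{i\le k}1/\alpha_i^0.$$

By (8), each has derivative $\operatorname{Tr}(SP_k)$ along its own flow.

Fix $\gamma>0$ and take $s$ from Proposition C.2. The matrix $A(t/\rho)/\rho$ solves the target-free equation with the extra term $2\{S,\cdot\}/\rho$, and it is bounded by (8). Gronwall's inequality gives

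$$\sup_{t\le2s}\|A(t/\rho)/\rho-A^0(t)\|=O(1/\rho).$$

For $k\le(\xi-\gamma)p$, the eigenvalue $\alpha_k^0$ is bounded below on $[0,2s]$. Hence $\rho\,\Theta_k(t/\rho)=\Theta_k^0(t)+O(p/\rho)$ on this interval.

Comparing increments from $s$ to $2s$, we find that the mean of $e_k$ over $[s/\rho,2s/\rho]$ is at most $2\gamma p$ for large $p$. Lemma C.1(a) gives

$$e_k(t)\le2\gamma p\,e^{4\lambda_+T}\qquad(2s/\rho\le t\le T).\tag{20}$$

Since $|e_{k+1}-e_k|\le\lambda_+$ and $\gamma$ is arbitrary, part 1 follows.

**Step 2: eigenvalues.** Put $\vartheta_i=-\frac1{4t}\log(1-1/\alpha_i(t))$ for $i\le\bar n$. Then

$$\sum_{i\le k}(\vartheta_i-\lambda_i)=\frac{\Theta_k(0)}t+\frac1t\int_0^te_k.$$

For $k\le(\xi-\gamma)p$, both $\Theta_k(0)$ and $\int_0^{2s/\rho}e_k$ are $O(p/\rho)$. By (20), uniformly over $t\in[t_p,T]$,

$$\frac1p\sum_{i\le up}\vartheta_i\to\int_0^u\lambda(u')\,du'\qquad(0<u<\xi).$$

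The $\vartheta_i$ are nondecreasing in $i$, so $\vartheta_{\lceil up\rceil}\to\lambda(u)$ at continuity points. Since $1/\alpha_i=1-e^{-4\vartheta_it}$, part 2 follows.

**Step 3: losses.** Let $g(\alpha)=(\alpha-4)_+^3$ and $y=\operatorname{Tr}(Sg(A))$. By Lemma C.1(b) and Hölder's inequality,

$$\dot y\le-\tfrac12\lambda_-\operatorname{Tr}(SAg(A))\le-cp^{-1/3}y^{4/3},\qquad\text{so}\qquad y(t)\le Cp/t^3.\tag{21}$$

In the eigenbasis of $A$, we have $2p\widehat L=\sum_iS_{ii}(\alpha_i-1)^2$. For $i>\bar n$, the eigenvalues lie in $[0,1]$ and all but $o(p)$ of them vanish. By part 1, these indices contribute $p\int_\xi^1\lambda+o(p)$.

For $i\le\bar n$, cap the weights $t^2(\alpha_i-1)^2=t^2/(e^{4\vartheta_it}-1)^2$ at $B^2$, where $B\ge8T$. By (21), this changes $t^2\widehat L$ by at most $C/B$. The capped weights are monotone in $i$. Summation by parts therefore replaces $S_{ii}$ by $\lambda_i$ with total error at most $B^2\max_{k\le\bar n}e_k=o(p)$.

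Apply Step 2 and bounded convergence, and then let $B\to\infty$. This gives $\widehat{\mathcal L}$.

If $S\succeq\lambda_-$, then (8) gives $\vartheta_i\ge\lambda_-$. The weights are already bounded, and $2pL=\sum_i(\alpha_i-1)^2$ gives $\mathcal L$. ∎

### D.2 Proof of Theorem 3.2

**Step 1: the limit point.** Bounded trajectories of an analytic gradient flow converge, by Łojasiewicz's theorem. At the limit,

$$S_{ij}(\alpha_i+\alpha_j)(2-\alpha_i-\alpha_j)=0.$$

Taking $i=j$ shows that eigenvectors with $\alpha_i\notin\{0,1\}$ lie in $\ker S$. Also $S_{ij}=0$ when $\alpha_i=1$ and $\alpha_j=0$. Thus $A(\infty)$ commutes with $S$ and acts on its range as a projection, of rank $k_*$ say.

Suppose this projection contains an eigenvector of $S$ with eigenvalue $\lambda$ and annihilates one with eigenvalue $\lambda'>\lambda$. Rotating the first toward the second by an angle $\epsilon$ changes $2p\widehat L$ by $-(\lambda'-\lambda)\sin^2\epsilon$. The limit is then a strict saddle.

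For a $C^1$ map with everywhere invertible derivative, the points converging to linearly unstable fixed points form a null set (Lee et al., 2019). Apply this to the time-one map of (1). Almost surely, the projection is onto leading eigenvectors.

**Step 2: the count.** By (8), nonzero eigenvalues move toward $1$, so $A(\infty)$ has rank $\min(n,p)$. Hence $k_*\ge(\min(n,p)-k_0)_+$.

For the upper bound, fix $B\ge8$. By part 2 of Theorem 3.1, at least $\min(\xi,\nu_0)p-o(p)$ eigenvalues exceed $B$ at time $1$. By (8), a branch that later falls from $B$ to $4$ contributes at least

$$\int_4^B\frac{g(\alpha)\,d\alpha}{4(\alpha-1)}\ge cB^3$$

to $\int_1^\infty\operatorname{Tr}(SAg(A))\,dt$. This integral is at most $Cp$ by (21). Hence at most $Cp/B^3$ branches fall, and

$$k_*\le\min(n,p)-\min(\xi,\nu_0)\,p+Cp/B^3+o(p).$$

Letting $B\to\infty$ gives $k_*/p\to(\xi-\nu_0)_+$. Finally, $2p\widehat L(\infty)=\sum_{i\le p-k_*}\lambda_i$, which yields the stated loss. ∎
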